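# Stable minimal solutions in vector optimization with variable ordering structures and the Osgood condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine which weak minimal (nondominated) elements of a closed bounded subset of a Banach space persist under all small Hausdorff perturbations. The ordering map is assumed to be uniformly continuous, with closed convex values that are uniformly solid and uniformly well-based. The ordering need not be transitive, and the set need not be convex or compact. If the ordering map may also be perturbed, the persistent elements are exactly the limits of sharp minimizers of the oriented distance scalarization. If only the set is perturbed, the same description holds when the modulus of continuity of the ordering map satisfies the Osgood condition. For every concave modulus that violates this condition, the description fails in a planar example. In the cases where it holds, we obtain necessary and sufficient conditions for Painlevé-Kuratowski convergence of the sets of weak minimal elements. We also give a convergent regularization, and we classify the Lipschitz ordering maps of the above type in the plane for which all minimal elements of compact sets are stable.

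**KEYWORDS**

Variable ordering structure; Oriented distance; Stability; Painlevé-Kuratowski convergence; Proper efficiency; Osgood condition

**AMS CLASSIFICATION**

90C29, 90C31, 49J53, 49K40

## 1. Introduction

In a vector optimization problem with a variable ordering structure (VOS), each outcome $y$ carries its own cone $\mathcal K(y)$ and dominates the points of $y+\mathcal K(y)$. The model goes back to Yu [1], and its theory and applications are developed in [2]. Proper solutions are studied in [3,4], and variational principles and approximate solutions in [5,6].

Since feasible sets are rarely known exactly, one wants to know which solutions are approached by solutions of every nearby problem. This is the lower part of Painlevé-Kuratowski convergence. The classical sufficient conditions rest on the domination property, that is, on every feasible point being dominated by a minimal one [7,8]. For a fixed cone, Attouch and Riahi [9] worked with cones of Bishop-Phelps type. Bednarczuk [10,11] derived lower continuity from the density of strict minimal points, a class that contains the super efficient points of Borwein and Zhuang [12]. In particular, for a fixed closed convex pointed cone in finite dimension, every minimal point of a compact set is stable.

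For a VOS, Huerga, Jiménez, Novo and Vílchez [13] established the continuity of the oriented distance scalarization $g_a^{\mathcal K}(y)=D(a,y+\mathcal K(y))$ under cosmic continuity hypotheses. From it they deduced the upper part of the convergence of weak minimal solutions [13, Theorem 5.2]. The lower part is more delicate, because domination is not transitive and the domination property fails even for finite sets. We are not aware of an earlier characterization of it for a VOS.

We give such a characterization for closed bounded sets and for uniformly continuous ordering maps whose values are closed, convex, uniformly solid and uniformly well-based (Assumption H below). In finite dimension, this covers all cosmically H-continuous maps with closed convex pointed solid values. Call $a\in A$ *sharp* if $g_a^{\mathcal K}(y)\ge\lambda\|a-y\|$ on $A$ for some $\lambda>0$, and let $\operatorname{Sh}(A,\mathcal K)$ be the set of such points. Our main result is that

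$$
\bigcap_{A_n\to A}\operatorname{Li}\operatorname{WMin}(A_n,\mathcal K)=\operatorname{cl}\operatorname{Sh}(A,\mathcal K),
$$

where $A_n\to A$ in the Hausdorff distance, provided that the concave modulus of continuity $\omega$ of $\mathcal K$ satisfies

$$
\int_0^1\frac{dt}{\omega(t)}=+\infty. \tag{O}
$$

For every modulus that violates (O), the formula has a counterexample. If $\mathcal K$ is perturbed together with $A$, the formula holds without (O). One consequence is that the classical stability theorem does not extend to a VOS, even for a Lipschitz ordering map and a triangle in $\mathbb R^3$.

Condition (O) is Osgood's uniqueness condition for differential equations [14]. Two further ideas are borrowed. The first is the Bishop-Phelps argument [15], which we apply to a dilation of the cone frozen at one point. The second comes from Lorentzian geometry. Chruściel and Grant [16, Lemma 1.15 and Example 1.11] showed that causal curves can be deformed into timelike ones for Lipschitz metrics, and that this can fail for Hölder metrics. Lemma 4.2, Theorem 4.6 and Proposition 4.7 adapt this circle of ideas to dominations, whose steps need not be short.

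The paper has the following structure. Section 2 fixes the setting. Section 3 studies sharp elements under perturbations and provides a convergent regularization. Section 4 contains the characterization and the necessity of (O). Section 5 examines when all minimal elements are stable, and Section 6 carries the characterization to the decision space.

## 2. Preliminaries

Throughout, $Y\ne\{0\}$ is a real Banach space with dual $Y^*$ and closed unit ball $\mathbb B$. Open and closed balls are written $B(y,r)$ and $\bar B(y,r)$. We denote by $\mathcal C(Y)$ the family of nonempty closed bounded subsets of $Y$, and by $h$ the Hausdorff distance. We put $d(y,\emptyset)=+\infty$ and $t_+=\max\{t,0\}$. The oriented distance is $D(y,A)=d(y,A)-d(y,Y\setminus A)$.

The lower and upper limits of a sequence of sets are the closed sets

$$
\operatorname{Li}A_n=\{y: d(y,A_n)\to0\},\qquad \operatorname{Ls}A_n=\{y:\liminf_n d(y,A_n)=0\}.
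$$

We write $A_n\xrightarrow{K}A$ if both are equal to $A$.

For cones $C,C'\subset Y$, let $\Delta(C,C')=\sup_{u\in\mathbb B}|d(u,C)-d(u,C')|$. Thus

$$
d(u,C')\le d(u,C)+\Delta(C,C')\|u\|,\qquad\forall u\in Y.
$$

For $u\in\mathbb B$ one has $d(u,C)=d(u,C\cap2\mathbb B)$ and $d(u,C\cap\mathbb B)\le2d(u,C)$. Hence $\Delta(C,C')$ lies between one half of and twice $h(C\cap\mathbb B,C'\cap\mathbb B)$, and continuity with respect to $\Delta$ is the cosmic H-continuity of [13, Definition 4.3]. It also follows that $\Delta(C,C')\le2c$ if every $u$ in either cone is at distance at most $c\|u\|$ from the other.

An ordering map is a map $\mathcal K:Y\rightrightarrows Y$ whose values are cones different from $\{0\}$ and $Y$. For two such maps we set $\Delta(\mathcal K,\mathcal K')=\sup_y\Delta(\mathcal K(y),\mathcal K'(y))$.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. A modulus is subadditive, and $\omega(t)/t$ is nonincreasing.

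**Assumption H.** The values of $\mathcal K$ are closed convex cones, and there are $M\ge1$ and a modulus $\omega$ such that:

(i) for each $y\in Y$ there exist $e_y\in Y$ and $\ell_y\in Y^*$, of norm at most $M$, with

$$
e_y+\mathbb B\subset\mathcal K(y)\subset\{u\in Y:\|u\|\le\ell_y(u)\};
$$

(ii) $\Delta(\mathcal K(y),\mathcal K(z))\le\omega(\|y-z\|)$ for all $y,z\in Y$.

Part (i) is what we mean by uniformly solid and uniformly well-based values. The cones need not share an interior direction or lie in a common half-space. We call $\mathcal K$ Lipschitz if one can take $\omega(t)=Lt$. In that case (O) holds.

The next two lemmas collect the facts on a single cone that we need. We also use that $d(\cdot,C)$ is sublinear when $C$ is a convex cone.

**Lemma 2.1.** *Let $C$ be a closed convex cone with $e+\mathbb B\subset C\subset\{u:\|u\|\le\ell(u)\}$, where $\|\ell\|\le M$ and $M\ge1$.*

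*(i) If $d(u,C)\le\|u\|/(4M)$, then $\|u\|\le2\ell(u)$.*

*(ii) For $\tau\ge0$, $d(u+\tau e,C)\le(d(u,C)-\tau)_+$. In particular, $u+\tau e\in\operatorname{int}C$ if $d(u,C)<\tau$.*

*(iii) If $\bar B(u,\rho)\subset C$ with $\rho>0$, and $C'$ is a closed convex cone with $\Delta(C,C')(\|u\|+\rho)\le\rho/2$, then $\bar B(u,\rho/2)\subset C'$.*

*Proof.* (i) For $v\in C$ we have $\ell(u)\ge\|v\|-M\|u-v\|\ge\|u\|-2M\|u-v\|$. Take the supremum over $v$.

(ii) This follows from $C+\tau\mathbb B\subset C-\tau e$.

(iii) Suppose that $v\in\bar B(u,\rho/2)\setminus C'$. Choose $\xi\in Y^*$ of norm one with $\xi\le0$ on $C'$ and $\xi(v)>0$. For $w\in\bar B(u,\rho)$ we have $\xi(w)\le d(w,C')\le\rho/2$. But the supremum of $\xi$ on this ball is $\xi(u)+\rho>\rho/2$. □

**Lemma 2.2** (Bishop and Phelps [15])**.** *Let $E\in\mathcal C(Y)$, and let $C$ be a closed convex cone on which $\|u\|\le\ell(u)$ for some $\ell\in Y^*$. For each $p\in E$ there is $q\in E\cap(p-C)$ with $E\cap(q-C)=\{q\}$.*

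*Proof.* Put $q_0=p$ and $E_n=E\cap(q_n-C)$, and choose $q_{n+1}\in E_n$ with $\ell(q_{n+1})<\inf\ell(E_n)+2^{-n}$. Then $E_{n+1}\subset E_n\cap\bar B(q_{n+1},2^{-n})$. Hence $\bigcap_nE_n$ is a single point $q$, and $E\cap(q-C)\subset E_n$ for all $n$. □

**Remark 1.** Let $\dim Y<\infty$, and let $\mathcal K$ be cosmically H-continuous with closed convex pointed solid values. If $e,\ell$ satisfy the inclusions of Assumption H(i) at one point, then $2e,2\ell$ satisfy them nearby, by Lemma 2.1(i) and (iii). By compactness, Assumption H holds on every closed ball. Composing $\mathcal K$ with the radial retraction onto a large ball makes it hold on $Y$, at most doubles the modulus, and does not alter any problem posed inside the ball.

**Definition 2.3.** For an ordering map $\mathcal K$, a set $A\subset Y$ and $\lambda>0$, let

$$
\begin{aligned}
\operatorname{WMin}(A,\mathcal K)&=\{a\in A: a\notin y+\operatorname{int}\mathcal K(y)\ \ \forall y\in A\},\\
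\operatorname{Min}(A,\mathcal K)&=\{a\in A: a\notin y+\mathcal K(y)\ \ \forall y\in A\setminus\{a\}\},\\
\operatorname{Sh}_\lambda(A,\mathcal K)&=\{a\in A: D(a,y+\mathcal K(y))\ge\lambda\|a-y\|\ \ \forall y\in A\},
\end{aligned}
$$

and $\operatorname{Sh}(A,\mathcal K)=\bigcup_{\lambda>0}\operatorname{Sh}_\lambda(A,\mathcal K)$. The points of $\operatorname{WMin}$, $\operatorname{Min}$ and $\operatorname{Sh}$ are called *weak minimal*, *minimal* and *sharp* elements. We omit $\mathcal K$ when it is clear.

The first notion is that of [13, Definition 2.5]. In [2], the first two are called weakly nondominated and nondominated. The inequality defining $\operatorname{Sh}_\lambda$ is equivalent to $d(a-y,\mathcal K(y))\ge\lambda\|a-y\|$, and clearly $\operatorname{Sh}(A)\subset\operatorname{Min}(A)\subset\operatorname{WMin}(A)$. For a fixed cone, the sharp elements are the super efficient points of [12]; see [17] for their link with the oriented distance.

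**Remark 2.** Let $\gamma:[t_0,t_1]\to A$ be of class $C^1$ with $\gamma'(t)\in\mathcal K(\gamma(t))\setminus\{0\}$ for all $t$. Then no point $\gamma(t)$ with $t>t_0$ is sharp, because $d(\gamma(t)-\gamma(s),\mathcal K(\gamma(s)))=o(t-s)$ as $s\uparrow t$.

**Definition 2.4.** Let Assumption H hold and let $A\in\mathcal C(Y)$. A *perturbation* of $(A,\mathcal K)$ is a sequence $(A_n,\mathcal K_n)$ such that $A_n\in\mathcal C(Y)$, each $\mathcal K_n$ satisfies Assumption H with its own constant and modulus, $h(A_n,A)\to0$ and $\Delta(\mathcal K_n,\mathcal K)\to0$.

A point $a\in A$ is *totally stable* if $a\in\operatorname{Li}\operatorname{WMin}(A_n,\mathcal K_n)$ for every perturbation. It is *stable* if this holds for every perturbation with $\mathcal K_n=\mathcal K$.

We will use the following variant of the upper convergence theorem of [13].

**Lemma 2.5.** *Let Assumption H hold and let $A\in\mathcal C(Y)$. Every perturbation satisfies $\operatorname{Ls}\operatorname{WMin}(A_n,\mathcal K_n)\subset\operatorname{WMin}(A,\mathcal K)$.*

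*Proof.* Let $a_n\in\operatorname{WMin}(A_n,\mathcal K_n)$ tend to $a$ along a subsequence, so that $a\in A$. Suppose that $a-y\in\operatorname{int}\mathcal K(y)$ for some $y\in A$, and take $y_n\in A_n$ with $y_n\to y$. Then $\Delta(\mathcal K_n(y_n),\mathcal K(y))\to0$. By Lemma 2.1(iii), $a_n-y_n\in\operatorname{int}\mathcal K_n(y_n)$ for large $n$ in the subsequence, a contradiction. □

## 3. Sharp elements under perturbations

In this section we show that sharp elements persist. The following lemma replaces the domination property. It says that a point with no sharp element nearby is almost dominated from a definite distance.

**Lemma 3.1.** *Let Assumption H hold. Let $E\in\mathcal C(Y)$, $p\in E$, $s>0$ and $\omega(s)\le\varepsilon\le1/(16M^2)$. If $\operatorname{Sh}_\varepsilon(E)\cap\bar B(p,s)=\emptyset$, then there is $y\in E$ with*

$$
\|p-y\|>s\qquad\text{and}\qquad d(p-y,\mathcal K(y))\le7M\varepsilon\|p-y\|.
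$$

*Proof.* Consider the closed convex cone $C=\{u:d(u,\mathcal K(p))\le4\varepsilon\ell_p(u)\}$. For $u\in C$,

$$
d(u,\mathcal K(p))\le4M\varepsilon\|u\|\le\|u\|/(4M), \tag{1}
$$

so $\|u\|\le2\ell_p(u)$ by Lemma 2.1(i). The same lemma shows that

$$
d(u,\mathcal K(p))\le2\varepsilon\|u\|\ \Longrightarrow\ u\in C. \tag{2}
$$

Apply Lemma 2.2 to $E_0=E\cap\bar B(p,s)$ to obtain $q\in E_0\cap(p-C)$ with $E_0\cap(q-C)=\{q\}$. Since $q\notin\operatorname{Sh}_\varepsilon(E)$, there is $y\in E\setminus\{q\}$ with $d(q-y,\mathcal K(y))<\varepsilon\|q-y\|$. Put $R=\|p-y\|$.

If $R\le s$, then $y\in E_0$ and $\Delta(\mathcal K(y),\mathcal K(p))\le\varepsilon$. By (2), $q-y\in C$, which contradicts the choice of $q$.

Hence $R>s$. Then $\|q-y\|\le2R$, and concavity gives $\omega(R)s\le\omega(s)R\le\varepsilon R$. Using (1) for $u=p-q$, we get

$$
\begin{aligned}
d(p-y,\mathcal K(y))&\le d(p-q,\mathcal K(y))+d(q-y,\mathcal K(y))\\
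&\le(4M\varepsilon+\omega(R))s+2\varepsilon R\le7M\varepsilon R.\qquad\square
\end{aligned}
$$

**Proposition 3.2.** *Let Assumption H hold. Let $E,E'\in\mathcal C(Y)$, $s>0$, $\omega(s)\le\varepsilon\le1/(16M^2)$ and $h(E,E')<\varepsilon s$. Then $d(a,\operatorname{Sh}_\varepsilon(E))\le2s$ for every $a\in\operatorname{Sh}_{16M\varepsilon}(E')$.*

*Proof.* Choose $p\in E$ with $\|p-a\|<\varepsilon s$. If the conclusion fails, Lemma 3.1 applies to $p$ and gives $y\in E$ with $R=\|p-y\|>s$. Choose $y'\in E'$ with $\|y-y'\|<\varepsilon s$. Then $\|(a-y')-(p-y)\|\le2\varepsilon R\le R/8$ and $\Delta(\mathcal K(y),\mathcal K(y'))\le\varepsilon$. Therefore

$$
14M\varepsilon R\le16M\varepsilon\|a-y'\|\le d(a-y',\mathcal K(y'))\le(7M\varepsilon+3\varepsilon)R\le10M\varepsilon R,
$$

which is impossible. □

For $\delta>0$, let $\sigma(\delta)$ be the positive solution $s$ of $s\,\omega(s)=\delta$, and put $\theta(\delta)=\omega(\sigma(\delta))$. Both tend to $0$ with $\delta$. In the Lipschitz case, $\theta(\delta)=\sqrt{L\delta}$.

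**Theorem 3.3.** *Let Assumption H hold and let $A,A_n\in\mathcal C(Y)$. Let $\mathcal K_n$ be arbitrary ordering maps. Suppose that $h(A_n,A)<\delta_n\to0$, $\Delta(\mathcal K_n,\mathcal K)\le\eta_n\to0$ and $0<\lambda_n\to0$.*

*(i) One has $\operatorname{cl}\operatorname{Sh}(A,\mathcal K)\subset\operatorname{Li}\operatorname{Sh}_{\lambda_n}(A_n,\mathcal K_n)$.*

*(ii) If moreover $\lambda_n\ge\eta_n+16M\theta(\delta_n)$, then for large $n$ every point of $\operatorname{Sh}_{\lambda_n}(A_n,\mathcal K_n)$ is at distance at most $2\sigma(\delta_n)$ from $\operatorname{Sh}(A,\mathcal K)$, and*

$$
\operatorname{Sh}_{\lambda_n}(A_n,\mathcal K_n)\xrightarrow{K}\operatorname{cl}\operatorname{Sh}(A,\mathcal K).
$$

*Proof.* (i) Let $a\in\operatorname{Sh}(A,\mathcal K)$, and fix $0<\varepsilon\le1/(16M^2)$ with $a\in\operatorname{Sh}_{16M\varepsilon}(A,\mathcal K)$. For large $n$, Proposition 3.2 applies with $s=\delta_n/\varepsilon$ and gives $d(a,\operatorname{Sh}_\varepsilon(A_n,\mathcal K))\le2\delta_n/\varepsilon$. Also, $\operatorname{Sh}_\varepsilon(A_n,\mathcal K)\subset\operatorname{Sh}_{\lambda_n}(A_n,\mathcal K_n)$ once $\lambda_n+\eta_n\le\varepsilon$. The claim follows because lower limits are closed.

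(ii) Here $\operatorname{Sh}_{\lambda_n}(A_n,\mathcal K_n)\subset\operatorname{Sh}_{16M\theta(\delta_n)}(A_n,\mathcal K)$. For large $n$, apply Proposition 3.2 with $E=A$, $E'=A_n$, $\varepsilon=\theta(\delta_n)$ and $s=\sigma(\delta_n)$. Together with (i), this gives the convergence. □

Several examples will use the Euclidean plane and the ordering maps

$$
\mathcal K_F(y)=\{(\tau,\xi):\tau\ge0,\ \xi\ge F(y)\tau\}, \tag{3}
$$

where $F:\mathbb R^2\to\mathbb R$ is bounded. These cones lie between a fixed solid cone and a fixed closed convex pointed cone. Moreover, $\Delta(\mathcal K_F(y),\mathcal K_F(z))\le|F(y)-F(z)|$, as one sees by projecting a vector of $\mathbb B$ onto one cone and raising the second coordinate. So Assumption H holds with any modulus of continuity of $F$.

The next example shows that, for Hölder moduli, the order $\theta(\delta_n)$ in Theorem 3.3(ii) cannot be improved.

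**Example 3.4.** Let $0<\alpha\le1$ and $F(t,x)=\min\{|t|,1\}^\alpha$. Then $\omega(t)=t^\alpha$ and $\theta(\delta)=\delta^{\alpha/(1+\alpha)}$. Consider $\mathcal K=\mathcal K_F$ and

$$
A=\{y_s:0\le s\le1\},\qquad y_s=\Big(-s,-\frac{s^{1+\alpha}}{1+\alpha}\Big).
$$

This is the graph of a strictly concave function whose slope at each point equals $F$. Hence $\operatorname{Min}(A)=\operatorname{WMin}(A)=A$. The left endpoint $y_1$ is sharp, since $d(y_1-y_s,\mathcal K(y_s))\ge1-s\ge\|y_1-y_s\|/\sqrt2$. By Remark 2, $\operatorname{Sh}(A)=\{y_1\}$.

For $0<\delta\le1$, let $b_\delta=(0,-\delta)$ and $A_\delta=A\cup\{b_\delta\}$, so that $h(A_\delta,A)\le\delta$. Using $\theta(\delta)s\le\max\{s^{1+\alpha},\delta\}$ and $\|b_\delta-y_s\|\le2s+\delta$, we find

$$
d(b_\delta-y_s,\mathcal K(y_s))\ge\frac1{\sqrt2}\Big(\frac{\alpha s^{1+\alpha}}{1+\alpha}+\delta\Big)\ge\frac\alpha9\,\theta(\delta)\|b_\delta-y_s\|.
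$$

Thus $b_\delta\in\operatorname{Sh}_{\alpha\theta(\delta)/9}(A_\delta)$, while $b_\delta\to0\notin\operatorname{cl}\operatorname{Sh}(A)$.

## 4. Characterization of the stable elements

We now prove that only limits of sharp elements persist. The idea is to join every point of a region without sharp elements to the outside of that region by a chain of approximate dominations. We then move the chain slightly so that all its dominations become strict.

**Lemma 4.1.** *Let Assumption H hold. Let $A\in\mathcal C(Y)$, $a\in Y$ and $r>0$ with $\omega(r)\le1/(8M)$. Let $G\subset A\cap B(a,r)$ satisfy $\inf_{p\in G}d(p,\operatorname{Sh}(A))>0$. For each $\beta\in(0,1/(8M)]$ there are $s>0$ and a map $\pi:G\to A$ such that*

$$
\|p-\pi(p)\|>s,\qquad d\big(p-\pi(p),\mathcal K(\pi(p))\big)\le\beta\|p-\pi(p)\|,\qquad\forall p\in G. \tag{4}
$$

*Every orbit $p_0\in G$, $p_{j+1}=\pi(p_j)$, reaches a point $p_k\in A\setminus G$, and*

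$$
\sum_{j<k}\|p_j-p_{j+1}\|\le\Lambda:=4Mr+\operatorname{diam}A.
$$

*Proof.* Put $\varepsilon=\beta/(7M)$, and choose $0<s<\inf_{p\in G}d(p,\operatorname{Sh}(A))$ with $\omega(s)\le\varepsilon$. Lemma 3.1 provides $\pi$.

If $p_{j+1}\in G$, then $u=p_j-p_{j+1}$ satisfies $d(u,\mathcal K(a))\le(\beta+\omega(r))\|u\|\le\|u\|/(4M)$, so $\|u\|\le2\ell_a(u)$. Hence, as long as $p_0,\dots,p_m\in G$,

$$
ms\le\sum_{j<m}\|p_j-p_{j+1}\|\le2\ell_a(p_0-p_m)\le4Mr.
$$

The orbit therefore leaves $G$, and its last step has length at most $\operatorname{diam}A$. □

Orbits always stop at their first point outside $G$. In particular, the orbit of a point of $A\setminus G$ is that point alone. The next lemma depends on the fact that $\Lambda$ is independent of $\beta$.

**Lemma 4.2.** *Under the hypotheses of Lemma 4.1, suppose that (O) holds, and let $\delta>0$. There are a map $\pi$ as in that lemma, a number $\rho>0$ and a map $z:A\to Y$ such that $z(p)=p$ on $A\setminus G$, $\|z(p)-p\|<\delta$ on $A$, and*

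$$
\bar B(z(p),\rho)\subset z(\pi(p))+\mathcal K\big(z(\pi(p))\big),\qquad\forall p\in G. \tag{5}
$$

*Proof.* By (O) and monotone convergence, we can fix $\beta\in(0,1/(8M)]$ so small that

$$
\Phi(t)=\int_0^t\frac{d\tau}{3M\beta+\omega(\tau)}
$$

satisfies $\Phi(\delta)>\Lambda$. Take $s$ and $\pi$ from Lemma 4.1, and put $\rho=\beta s$.

Set $z(p)=p$ on $A\setminus G$. On $G$ we define $z$ by induction on the number of steps in the orbit. Let $p\in G$, and suppose that $z$ is defined at $y=\pi(p)$. Write $u=p-y$ and $t=\|z(y)-y\|$. By (4), there is $v\in\mathcal K(z(y))$ with $\|v-u\|\le(2\beta+\omega(t))\|u\|$. Define

$$
z(p)=z(y)+v+\beta\|u\|e_{z(y)}.
$$

Then (5) holds, because $\beta\|u\|\ge\rho$. Moreover,

$$
\|z(p)-p\|\le t+(3M\beta+\omega(t))\|u\|=t+\frac{\|u\|}{\Phi'(t)}.
$$

Since $\Phi$ is increasing and concave, this gives

$$
\Phi(\|z(p)-p\|)\le\Phi(\|z(y)-y\|)+\|p-y\|.
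$$

Summing along the orbit of $p$, we obtain $\Phi(\|z(p)-p\|)\le\Lambda<\Phi(\delta)$. □

To perturb the ordering map we use dilations in the spirit of Henig [18] and of [3,12]. For $0<\varepsilon\le1/(4M)$, put

$$
\mathcal K^\varepsilon(y)=\operatorname{cl}\operatorname{co}\{u\in Y:d(u,\mathcal K(y))\le\varepsilon\|u\|\}.
$$

**Lemma 4.3.** *Let Assumption H hold. Then $\mathcal K^\varepsilon$ satisfies Assumption H with constant $2M$ and modulus $8M^2\omega$, and $\Delta(\mathcal K^\varepsilon,\mathcal K)\le4M\varepsilon$. Moreover, $\operatorname{WMin}(A,\mathcal K^\varepsilon)\subset\operatorname{Sh}_\varepsilon(A,\mathcal K)$ for every $A\subset Y$.*

*Proof.* The finite sums $u=\sum_iu_i$ with $d(u_i,\mathcal K(y))\le\varepsilon\|u_i\|$ are dense in $\mathcal K^\varepsilon(y)$. By Lemma 2.1(i), they satisfy

$$
\|u\|\le\sum_i\|u_i\|\le2\ell_y(u)\le2M\|u\|.
$$

This gives Assumption H(i) with $e_y$ and $2\ell_y$. It also gives $d(u,\mathcal K(y))\le2M\varepsilon\|u\|$, and so $\Delta(\mathcal K^\varepsilon,\mathcal K)\le4M\varepsilon$.

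Given $z\in Y$, put $\tau=2\omega(\|y-z\|)$ and $v_i=u_i+\tau\|u_i\|e_z$. By Lemma 2.1(ii),

$$
d(v_i,\mathcal K(z))\le(\varepsilon-\tau/2)_+\|u_i\|\le\varepsilon(1-M\tau)_+\|u_i\|\le\varepsilon\|v_i\|.
$$

Thus $\sum_iv_i\in\mathcal K^\varepsilon(z)$ and $d(u,\mathcal K^\varepsilon(z))\le4M^2\omega(\|y-z\|)\|u\|$. Exchanging $y$ and $z$ yields the stated modulus.

Finally, $\{u:d(u,\mathcal K(y))<\varepsilon\|u\|\}$ is an open subset of $\mathcal K^\varepsilon(y)$, which proves the last inclusion. □

We are ready for the main result.

**Theorem 4.4.** *Let Assumption H hold, and let $A\in\mathcal C(Y)$ and $a\in A$.*

*(i) The point $a$ is totally stable if and only if $a\in\operatorname{cl}\operatorname{Sh}(A,\mathcal K)$.*

*(ii) If (O) holds, then $a$ is stable if and only if $a\in\operatorname{cl}\operatorname{Sh}(A,\mathcal K)$. More precisely, if $a\notin\operatorname{cl}\operatorname{Sh}(A,\mathcal K)$, there are $r>0$ and $A_n\in\mathcal C(Y)$ with $h(A_n,A)\to0$ and*

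$$
\operatorname{WMin}(A_n,\mathcal K)\cap B(a,r)=\emptyset,\qquad\forall n.
$$

*When $A$ is compact, the sets $A_n$ can be taken finite.*

*Proof.* By Theorem 3.3(i), every point of $\operatorname{cl}\operatorname{Sh}(A,\mathcal K)$ is totally stable, and hence stable. It remains to prove the converses.

(i) If $\varepsilon_n\downarrow0$, then $(A,\mathcal K^{\varepsilon_n})$ is a perturbation by Lemma 4.3. The same lemma gives $\operatorname{Li}\operatorname{WMin}(A,\mathcal K^{\varepsilon_n})\subset\operatorname{cl}\operatorname{Sh}(A,\mathcal K)$.

(ii) Let $a\notin\operatorname{cl}\operatorname{Sh}(A)$. Choose $r>0$ with $B(a,2r)\cap\operatorname{Sh}(A)=\emptyset$ and $\omega(r)\le1/(8M)$. Apply Lemma 4.2 to $G=A\cap B(a,r)$ with $\delta=1/n$, and put

$$
A_n=\operatorname{cl}z(A)=(A\setminus G)\cup\operatorname{cl}z(G).
$$

Then $h(A_n,A)\le1/n$. Each point of $\operatorname{cl}z(G)$ lies in an open ball $B(z(p),\rho)$ with $p\in G$. By (5), it is not weak minimal in $A_n$. Hence $\operatorname{WMin}(A_n)\subset A\setminus B(a,r)$.

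If $A$ is compact, let $N$ be the union of the orbits of the points of a finite $(1/n)$-net of $A$. The set $N$ is finite and $\pi(N\cap G)\subset N$. The same argument applies to $A_n=z(N)$, for which $h(A_n,A)\le2/n$. □

Since $\operatorname{Sh}\subset\operatorname{Min}\subset\operatorname{WMin}$, the proof also gives the theorem with $\operatorname{Min}$ in place of $\operatorname{WMin}$ in Definition 2.4. Combining Theorem 4.4 with Lemma 2.5, we obtain the criterion for full convergence.

**Corollary 4.5.** *Let Assumption H hold and let $A\in\mathcal C(Y)$. The following statements are equivalent:*

*(a) $\operatorname{WMin}(A,\mathcal K)=\operatorname{cl}\operatorname{Sh}(A,\mathcal K)$.*

*(b) $\operatorname{WMin}(A_n,\mathcal K_n)\xrightarrow{K}\operatorname{WMin}(A,\mathcal K)$ for every perturbation.*

*If (O) holds, they are also equivalent to:*

*(c) $\operatorname{WMin}(A_n,\mathcal K)\xrightarrow{K}\operatorname{WMin}(A,\mathcal K)$ whenever $A_n\in\mathcal C(Y)$ and $h(A_n,A)\to0$.*

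**Remark 3.** (i) A constant map admits every modulus. So, for a fixed closed convex solid cone with a bounded base, the stable elements of a closed bounded set are exactly the limits of its super efficient points. In that case the sufficiency is in the line of [9–11].

(ii) In Example 3.4 with $\alpha=1$, every point of the arc is minimal, but only one is stable. Thus the classical hypothesis $\operatorname{WMin}(A)=\operatorname{Min}(A)$ does not ensure convergence under a VOS.

(iii) Pointedness cannot be omitted. In $\mathbb R^2$, let $\mathcal K(y)=\{u:u_2\ge y_1u_1\}$ and $A=\{0\}$. Then $0$ is sharp, but the sets $\{(-1/n,0),(1/n,0)\}$ have no weak minimal element.

The next theorem shows that (O) cannot be replaced by any weaker condition on the modulus, either in Theorem 4.4(ii) or in Corollary 4.5.

**Theorem 4.6.** *Let $\omega$ be a modulus with $\int_0^1dt/\omega(t)<\infty$. There are an ordering map on the Euclidean plane that satisfies Assumption H with modulus $\omega$, and a compact arc $A$, such that $\operatorname{Sh}(A)$ is a single point and every point of $A$ is stable.*

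*Proof.* Let $\kappa=\min\{1/4,\omega(6)/24\}$. On $Q=[-2,2]^2$ define

$$
w(t,x)=x+\kappa t^2,\qquad F(t,x)=-2\kappa t+\tfrac14\omega(|w(t,x)|).
$$

Two points of $Q$ are at a distance $r\le6$. Their values of $w$ differ by at most $2r$, so their values of $F$ differ by at most $2\kappa r+\frac14\omega(2r)\le\omega(r)$. Extend $F$ to $\mathbb R^2$ by composing it with the metric projection onto $Q$, and let $\mathcal K=\mathcal K_F$ be given by (3).

Let $A=\{(t,-\kappa t^2):0\le t\le1\}$. This is a strictly concave graph whose slope equals $F$. As in Example 3.4, $\operatorname{WMin}(A)=A$ and $\operatorname{Sh}(A)=\{(0,0)\}$.

Let $\Psi$ be the odd function given for $v\ge0$ by

$$
\Psi(v)=8\int_0^v\frac{du}{\omega(u)}+5\sqrt{v/\kappa}.
$$

By hypothesis, $\Psi$ is finite and continuous. Both of its terms are increasing.

Let $q=(t,x)$ and $q'=(t',x')$ be points of $Q$ with $q\in q'+\operatorname{int}\mathcal K(q')$. Write $\tau=t-t'$, $v=w(q)$ and $v'=w(q')$. We claim that

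$$
0<\tau\le\Psi(v)-\Psi(v'). \tag{6}
$$

We have $\tau>0$ and $x-x'>F(q')\tau$, which means that

$$
v-v'>\tfrac14\omega(|v'|)\tau+\kappa\tau^2.
$$

*Case 1: $|v|\le2|v'|$.* Then $v'\ne0$, and $\omega(|u|)\le2\omega(|v'|)$ on $[v',v]$. The first term of $\Psi$ increases from $v'$ to $v$ by at least $4(v-v')/\omega(|v'|)>\tau$.

*Case 2: $|v|>2|v'|$.* Then $v>0$ and $\kappa\tau^2<3v/2$. The second term of $\Psi$ increases by at least $5(1-1/\sqrt2)\sqrt{v/\kappa}>\tau$.

This proves (6). Now let $A'\in\mathcal C(\mathbb R^2)$ with $h(A',A)\le\delta\le1$. Then $A'\subset Q$ and $|w|\le2\delta$ on $A'$. Write $t(q)$ for the first coordinate of $q$. Given $p\in A'$, consider the nonempty compact set

$$
Z=\{q\in A':t(q)\le t(p),\ \ \Psi(w(q))-t(q)\le\Psi(w(p))-t(p)\},
$$

and let $q$ minimize $t$ on $Z$. By (6), any $q'\in A'$ with $q\in q'+\operatorname{int}\mathcal K(q')$ would lie in $Z$ and satisfy $t(q')<t(q)$. Hence $q\in\operatorname{WMin}(A')$. Furthermore,

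$$
0\le t(p)-t(q)\le2\Psi(2\delta),\qquad|w(p)-w(q)|\le4\delta.
$$

So $\sup_{p\in A'}d(p,\operatorname{WMin}(A'))$ is bounded by a quantity that tends to $0$ with $\delta$. Therefore every point of $A$ is stable. □

Under an additional uniformity hypothesis, one smooth deformation, independent of the set, removes all unstable elements at once.

**Proposition 4.7.** *Let Assumption H hold with $\omega(t)=Lt$ and with $e_y=e$ and $\ell_y=\ell$ independent of $y$. Put $\varphi(y)=\exp(4LM\ell(y))$ and $T_\delta(y)=y+\delta\varphi(y)e$. If $A$ is nonempty and compact and $0<\delta_n\to0$, then*

$$
\operatorname{WMin}(T_{\delta_n}(A))\xrightarrow{K}\operatorname{cl}\operatorname{Sh}(A).
$$

*Proof.* By Theorem 4.4, it suffices to show that $\operatorname{WMin}(T_\delta(A))\subset T_\delta(\operatorname{Sh}(A))$ for $\delta>0$. Let $p\in A\setminus\operatorname{Sh}(A)$ and $m=\min_A\varphi$. There is $y\in A$ such that $u=p-y$ satisfies

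$$
d(u,\mathcal K(y))<\min\{1/(4M),LM\delta m\}\,\|u\|.
$$

Then $\ell(u)\ge\|u\|/2$, so $\varphi(p)-\varphi(y)\ge2LM\varphi(y)\|u\|$. Consequently,

$$
d(u,\mathcal K(T_\delta(y)))<2LM\delta\varphi(y)\|u\|\le\delta(\varphi(p)-\varphi(y)).
$$

By Lemma 2.1(ii), the vector $T_\delta(p)-T_\delta(y)=u+\delta(\varphi(p)-\varphi(y))e$ lies in $\operatorname{int}\mathcal K(T_\delta(y))$. □

## 5. Stability of all minimal elements

In this section we ask when the classical stability theorem remains true. We say that $\mathcal K$ has *property (S)* if every minimal element of every compact set is stable. Under Assumption H and (O), Theorem 4.4 identifies (S) with the inclusion $\operatorname{Min}(A)\subset\operatorname{cl}\operatorname{Sh}(A)$ for all compact $A$. This is a density statement of the type introduced by Arrow, Barankin and Blackwell [19].

We begin with a lemma that is specific to two objectives.

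**Lemma 5.1.** *Let Assumption H hold and let $\dim Y=2$. If $A$ is compact, $a\in\operatorname{Min}(A)$ and $A\cap(a-\operatorname{int}\mathcal K(a))=\emptyset$, then $a\in\operatorname{cl}\operatorname{Sh}(A)$.*

*Proof.* We may take $a=0$ and choose linear coordinates $y=(t,x)$ in which $\mathcal K(0)=\{(\tau,\xi):|\xi|\le\tau\}$. Near $0$,

$$
\mathcal K(y)=\{(\tau,\xi):F_-(y)\tau\le\xi\le F_+(y)\tau\},
$$

where $F_\pm$ are continuous and $F_\pm(0)=\pm1$. For $t<0$, let $m(y)=x/t$ be the slope of $-y$. By hypothesis, $|m(y)|\ge1$ for all $y\in A$ with $t<0$.

Suppose that $0\notin\operatorname{cl}\operatorname{Sh}(A)$. Choose $r$ so small that Lemma 4.1 applies to $G=A\cap B(0,r)$ and that $|F_\pm\mp1|\le1/2$ on $\bar B(0,r)$. Let $\Gamma_n$ be the orbit of $0$ for $\beta=\beta_n\to0$. Passing to a subsequence, $\Gamma_n$ converges in the Hausdorff distance to a compact set $\Gamma\subset A$.

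*Step 1: $0$ is not isolated in $\Gamma$.* Suppose that $\Gamma\cap\bar B(0,\rho)=\{0\}$ for some $0<\rho<r$. Let $y_n$ be the first point of the $n$th orbit outside $\bar B(0,\rho)$, and let $q_n$ be the preceding point. Then $q_n\to0$. By (4), any cluster point $y$ of $(y_n)$ satisfies $-y\in\mathcal K(y)$. Since $y\in A\setminus\{0\}$, this contradicts minimality.

*Step 2: slopes near $0$.* There are $\gamma_n\to0$ such that, for large $n$, every step $p_j-p_{j+1}$ with $p_{j+1}\in G$ has positive first coordinate and slope in $[F_-(p_{j+1})-\gamma_n,F_+(p_{j+1})+\gamma_n]$. For $p_j\in G\setminus\{0\}$, the number $m(p_j)$ is a weighted mean of the slopes of the first $j$ steps. In particular $|m(p_j)|\le2$, so $\|p_i\|\le C\|p_j\|$ for $i\le j$, with a fixed constant $C$. Passing to the limit, we see that $t<0$ on $\Gamma_0=(\Gamma\cap B(0,r))\setminus\{0\}$ and that

$$
\limsup_{y\to0,\ y\in\Gamma_0}|m(y)|\le1. \tag{7}
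$$

*Step 3: monotonicity of the slope.* Fix $y^*=(t^*,x^*)\in\Gamma_0$. By symmetry we may assume that $m(y^*)\le-1$. For $\eta>0$, consider the compact set

$$
Z_\eta=\{y\in A\cap\bar B(0,r):t\le-\eta,\ m(y)\le-1\}.
$$

On $Z_\eta$ we have $m<F_+$ and $-y\notin\mathcal K(y)$. Hence $F_--m\ge2c_\eta$ there, for some $c_\eta>0$.

Let $p_{j+1}=(t,x)\in Z_\eta\cap G$ and $p_j=(t',x')\ne0$, and let $\nu$ be the slope of $p_j-p_{j+1}$. If $\gamma_n\le c_\eta$, then

$$
m(p_j)=m(p_{j+1})-\big(\nu-m(p_{j+1})\big)\frac{t'-t}{|t'|}\le m(p_{j+1})-c_\eta\frac{t'-t}{|t'|}. \tag{8}
$$

Take any $\bar y=(\bar t,\bar x)\in\Gamma_0$ with $\bar t>t^*/2$, and choose $y_n^*,\bar y_n\in\Gamma_n$ tending to $y^*,\bar y$. For large $n$ we have $m(y_n^*)<0$, and hence $m(y_n^*)\le-1$. Follow the orbit from $y_n^*$ to $\bar y_n$, in the direction of increasing $t$. By (8) with $\eta=|\bar t|/2$ and induction, for large $n$ all these points lie in $Z_\eta$, and $m$ decreases at every step.

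Put $c=c_{|t^*|/2}$. For large $n$, the steps that start in $\{t\le t^*/2\}$ have total horizontal length at least $|t^*|/3$, and they satisfy $|t'|\le2|t^*|$. Applying (8) to them with $\eta=|t^*|/2$ gives $m(\bar y_n)\le-1-c/6$. Thus $m(\bar y)\le-1-c/6$, where $c$ does not depend on $\bar y$. In view of Step 1, this contradicts (7). □

**Theorem 5.2.** *Let Assumption H hold with $\mathcal K$ Lipschitz, and consider the condition*

$$
u\in\mathcal K(y+u)\ \Longrightarrow\ u\in\mathcal K(y),\qquad\forall y,u\in Y. \tag{R}
$$

*(i) If the relation $p\in y+\mathcal K(y)$ is transitive, then (S) holds.*

*(ii) Property (S) implies (R).*

*(iii) If $\dim Y=2$, then (S) and (R) are equivalent.*

*Proof.* (i) Let $A$ be compact and $a\in A\setminus\operatorname{cl}\operatorname{Sh}(A)$. Take $r$ and $G$ as in the proof of Theorem 4.4(ii), and let $z_n$ be given by Lemma 4.2 with $\delta=1/n$. The orbit of $a$ ends at some $y_n\in A\setminus B(a,r)$. By (5) and transitivity, $z_n(a)\in y_n+\mathcal K(y_n)$. A cluster point $y\ne a$ of $(y_n)$ then satisfies $a\in y+\mathcal K(y)$. So $a\notin\operatorname{Min}(A)$.

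(ii) Suppose that $u\in\mathcal K(y+u)\setminus\mathcal K(y)$. Let $y_0\neq y$ be the first point of the segment from $y$ to $y+u$ at which $u\in\mathcal K(y_0)$. Put $e=2e_{y_0}$. By Lemma 2.1(iii), $e+\mathbb B\subset\mathcal K(z)$ for $z$ near $y_0$. On a small open square around $(0,0)$, define

$$
P(t,x)=y_0+tu+xe,\qquad F(t,x)=\min\{m\in\mathbb R:u+me\in\mathcal K(P(t,x))\}.
$$

The set in braces is a closed half-line that contains $\|u\|$. It is bounded below by $-M\|u\|$, as one sees by applying $\ell_{P(t,x)}$ and using $\ell_{P(t,x)}(e)\ge\|e\|\ge1$. Hence $F$ is bounded, and it is Lipschitz by Lemma 2.1(ii), say with constant $L'$. Moreover,

$$
F(t,0)>0\ \text{ for } t<0,\qquad F(0,0)\le0. \tag{9}
$$

As $F$ is not constant, $u$ and $e$ are linearly independent.

Suppose that $\partial_tF+F\partial_xF\ge0$ almost everywhere. Then the Lipschitz function $\exp(L't)\max\{F(t,x),0\}$ has a nonnegative $t$-derivative almost everywhere. By Fubini's theorem and continuity, it is nondecreasing in $t$ for every $x$, contrary to (9). By Rademacher's theorem, there is therefore a point $(t_1,x_1)$ at which $F$ is differentiable and $\partial_tF+F\partial_xF=-c<0$.

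Let $x(\cdot)$ solve $x'=F(t,x)$ with $x(t_1)=x_1$, and put $F_1=F(t_1,x_1)$. As $t\uparrow t_1$,

$$
F(t,x(t))=F_1+c(t_1-t)+o(t_1-t),\qquad\frac{x_1-x(t)}{t_1-t}=F_1+\frac c2(t_1-t)+o(t_1-t).
$$

The second quantity is smaller than the first on some interval $[t_0,t_1)$. For $\gamma(t)=P(t,x(t))$, this says that $\gamma(t_1)-\gamma(t)\notin\mathcal K(\gamma(t))$. Thus $\gamma(t_1)$ is a minimal element of the arc $A=\gamma([t_0,t_1])$.

On the other hand, $\gamma'=u+Fe\in\mathcal K(\gamma)\setminus\{0\}$, so $\operatorname{Sh}(A)\subset\{\gamma(t_0)\}$ by Remark 2. By Theorem 4.4(ii), $\gamma(t_1)$ is not stable.

(iii) Under (R), every $a\in\operatorname{Min}(A)$ satisfies $A\cap(a-\mathcal K(a))=\{a\}$. Apply Lemma 5.1 and Theorem 4.4. □

**Remark 4.** If $\mathcal K$ equals a cone $C$ outside a bounded set, then (R), applied along lines, forces $\mathcal K\equiv C$. Hence every Lipschitz map satisfying Assumption H that is constant outside a bounded set, but not constant, has an unstable minimal element in some compact set.

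For convex sets in the plane, neither (R) nor (O) is needed.

**Corollary 5.3.** *Let Assumption H hold and let $\dim Y=2$. Every minimal element of a compact convex set is totally stable.*

*Proof.* Let $a\in\operatorname{Min}(A)$, and suppose that $a-y\in\operatorname{int}\mathcal K(a)$ for some $y\in A$. For small $s>0$, the point $y_s=a+s(y-a)\in A\setminus\{a\}$ satisfies $a\in y_s+\mathcal K(y_s)$ by Lemma 2.1(iii). This is impossible, so Lemma 5.1 and Theorem 4.4(i) apply. □

With three objectives the corollary fails, even for a polytope and polyhedral cones.

**Example 5.4.** In Euclidean $\mathbb R^3$, define on $[-3,3]^3$

$$
\mathcal K(y)=\{u:u_1\ge0,\ u_2\ge0,\ u_3\ge(2y_1-3y_2)u_1+(2y_2-3y_1)u_2\},
$$

and extend $\mathcal K$ by the metric projection onto this cube. As for (3), Assumption H holds and $\mathcal K$ is Lipschitz. Consider the triangle

$$
A=\{-(b,c,0):b\le2c,\ c\le2b,\ b+c\le3\}.
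$$

Let $y=-(b,c,0)\in A\setminus\{0\}$. For $u=-y$, the right-hand side of the last inequality defining $\mathcal K(y)$ equals $bc+(2b-c)(2c-b)$. This number is positive, so $0\in\operatorname{Min}(A)$. It is also $O(\|y\|^2)$, so $0\notin\operatorname{Sh}(A)$.

Now let $p=-(b,c,0)\in A$ with $0<\|p\|<1$. By symmetry, assume that $b\le c$. Then $y=-(2c,c,0)\in A$ and $p-y=(2c-b,0,0)\in\mathcal K(y)\setminus\{0\}$, so $p$ is not minimal. Hence $\operatorname{Sh}(A)\cap B(0,1)=\emptyset$, and the minimal element $0$ is not stable.

## 6. Convergence of the sets of weak minimal solutions

In this section we apply the characterization in the decision space. Let $X\ne\{0\}$ be a normed space, let $S\subset X$ be nonempty and compact, and let $f:X\to Y$ be continuous. Put

$$
W(f,S)=\{x\in S:f(x)\in\operatorname{WMin}(f(S),\mathcal K)\}.
$$

A *perturbation* of $(f,S)$ is a sequence $(f_n,S_n)$ of continuous maps $f_n:X\to Y$ and nonempty compact sets $S_n\subset X$ such that $f_n\to f$ uniformly and $h(S_n,S)\to0$.

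Let $\Sigma(f,S)$ be the set of those $x\in S$ such that every neighbourhood of $x$ contains a fibre $S\cap f^{-1}(a)$ with $a\in\operatorname{Sh}(f(S))$. If $f$ is injective on $S$, this simply means that $f(x)\in\operatorname{cl}\operatorname{Sh}(f(S))$. For the componentwise order, conditions on fibres appear in the study of essential efficient solutions [20].

**Theorem 6.1.** *Let Assumption H hold, and let $X$, $S$ and $f$ be as above.*

*(i) Every perturbation of $(f,S)$ satisfies*

$$
\Sigma(f,S)\subset\operatorname{Li}W(f_n,S_n)\subset\operatorname{Ls}W(f_n,S_n)\subset W(f,S).
$$

*(ii) If (O) holds and $x_0\in S\setminus\Sigma(f,S)$, there is a perturbation with finite sets $S_n$ for which $x_0\notin\operatorname{Ls}W(f_n,S_n)$.*

*Consequently, under (O), $W(f_n,S_n)\xrightarrow{K}W(f,S)$ for every perturbation if and only if $W(f,S)=\Sigma(f,S)$.*

*Proof.* Write $A=f(S)$.

(i) By compactness of $S$, we have $h(f_n(S_n),A)\to0$. Also, every subsequence of a sequence $x_n\in S_n$ has a further subsequence that converges to some $x\in S$, and $f_n(x_n)\to f(x)$ along it. The last inclusion now follows from Lemma 2.5.

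Let $V$ be an open neighbourhood of a point of $\Sigma(f,S)$, and take $a\in\operatorname{Sh}(A)$ with $S\cap f^{-1}(a)\subset V$. By Theorem 4.4(i), for large $n$ there are $x_n\in W(f_n,S_n)$ with $f_n(x_n)\to a$. All cluster points of $(x_n)$ lie in $S\cap f^{-1}(a)$, so $x_n\in V$ eventually. This proves the first inclusion.

(ii) Fix $r>0$ with $\omega(r)\le1/(8M)$. Choose a ball $V=B(x_0,2\eta)$ that contains no fibre over a sharp element and satisfies $f(V)\subset B(f(x_0),r)$. The compact set $H=f(S\setminus V)$ then contains $\operatorname{Sh}(A)$. For $0<\delta<\eta$, Lemma 4.2 applies to

$$
G=\{p\in A:d(p,H)>\delta\}\subset B(f(x_0),r)
$$

and provides maps $\pi$ and $z$.

Let $x_1,\dots,x_k\in S$ be a $\delta$-net of $S$, and let $N$ be the union of the orbits of $f(x_1),\dots,f(x_k)$. For $p\in N\cap G$, choose $x_p\in S$ with $f(x_p)=p$. For $p\in N\setminus G$, choose $x_p\in S\setminus V$ with $\|f(x_p)-p\|\le\delta$. Put $b_i=z(f(x_i))$ and form the finite list of pairs

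$$
(x_p,z(p)),\quad p\in N,\qquad\qquad(x_i,b_i+\delta e_{b_i}),\quad1\le i\le k.
$$

Each pair $(x,b)$ satisfies $\|f(x)-b\|\le(M+1)\delta$. Move the first components by less than $\delta$ so that they become distinct and $\|f(x)-b\|\le(M+2)\delta$ still holds. They then form a finite set $S'$ with $h(S',S)\le2\delta$. Adding to $f$ continuous bumps with disjoint supports, we obtain a continuous map $f'$ with $f'(x)=b$ for every pair and $\sup_X\|f'-f\|\le(M+2)\delta$.

By (5), the values $z(p)$ with $p\in N\cap G$ are not weak minimal in $f'(S')$. Neither are the values $b_i+\delta e_{b_i}$, because $b_i\in f'(S')$. Hence $W(f',S')$ contains only displaced points $x_p$ with $p\notin G$, and these lie outside $B(x_0,\eta)$. Letting $\delta=\delta_n\to0$ gives the required perturbation. □

**Remark 5.** With $f_n=f$, part (i) adds a lower inclusion to the upper inclusion of [13, Theorem 5.2]. It does so under stronger hypotheses, namely Assumption H and Hausdorff convergence of compact sets. The necessity statement in part (ii) allows the objective to be perturbed as well.

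## 7. Conclusions

Under Assumption H, the oriented distance scalarization determines which weak minimal elements of a closed bounded set persist under joint perturbations of the set and the ordering map: they are the limits of its sharp minimizers. The same description holds for perturbations of the set alone, for all ordering maps with a given modulus, precisely when that modulus satisfies the Osgood condition. The totally stable elements can be recovered from perturbed data by a regularization whose parameter rule has optimal order for Hölder moduli.

Two questions are not settled here. One is to describe the stable elements of an individual ordering map that admits no Osgood modulus. The other is to find an explicit condition on $\mathcal K$ equivalent to (S) in dimension three or higher, where Theorem 5.2 only places (S) between transitivity and (R).
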